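# The Limit of Symmetric Convex Penalties in Full-Sample Gaussian IV Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Chernozhukov and Hansen showed that, under eigenvalue conditions on $p$ instruments of which about $s$ matter, the Gaussian instrumental variables (IV) estimator with a full-sample LASSO first stage is oracle-efficient if $s^2\log^2p=o(n)$. We prove that, for $n^{2/3}\le p<n$ and $s\le p^{1-\delta}$, this condition is necessary, logarithms included. When it fails, a single design satisfying their conditions rules out oracle efficiency across levels of endogeneity for every convex penalty that is invariant to permutations and sign changes. This holds with or without least squares refitting, however the penalty is chosen from the first-stage data. Conversely, an $\ell_q$ penalty with $q=1+1/\log p$ is efficient under the same growth condition, with no eigenvalue condition on the irrelevant instruments. LASSO does not share this property. In an example with two relevant instruments, where the restricted eigenvalue condition fails, no first-stage choice of penalty level makes the LASSO or Post-LASSO IV estimator $\sqrt n$-consistent.

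## 1. Introduction

A common way to use many instruments is to fit a penalized regression of the endogenous variable on all of them and take the fitted value as a single instrument. When both stages use the same observations, the noise absorbed by the first stage biases the second. In this note we ask how complex the first stage can be before this bias matters, if the researcher may choose the shape of the penalty as well as its level.

We work in the model of Belloni, Chernozhukov and Hansen [5], without control variables:
$$
y_{1i}=\alpha y_{2i}+\epsilon_i,\qquad y_{2i}=D_i+v_i,\qquad i=1,\dots,n. \tag{1}
$$
The pairs $(\epsilon_i,v_i)$ are i.i.d. centered Gaussian, with fixed positive variances $\sigma_\epsilon^2,\sigma_v^2$ and fixed correlation $\rho\in(-1,1)$. The optimal instrument $D_i$ is nonrandom, and $Q_n=\mathbb E_n[D_i^2]$ is bounded above and away from zero. The technical instruments $f_i\in\mathbb R^p$ are the rows of a nonrandom matrix $F$, normalized so that $\mathbb E_n[f_{ij}^2]=1$. Appendix A lists the remaining notation.

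A first-stage fit $\hat D$ gives the estimator
$$
\hat\alpha=\mathbb E_n[\hat D_iy_{1i}]\,/\,\mathbb E_n[\hat D_iy_{2i}]. \tag{2}
$$
We call it *oracle-efficient* if $\hat D\ne0$ with probability tending to one and $\sqrt{nQ_n}\,(\hat\alpha-\alpha)/\sigma_\epsilon\to_dN(0,1)$.

Suppose that $s$ instruments approximate $D$ well. Under restricted and sparse eigenvalue conditions, [5] obtains oracle efficiency of the LASSO-based estimator when
$$
s^2\log^2p=o(n). \tag{3}
$$
Both [5] and [6] assert that (3) leaves little room for improvement unless the sample is split. The part $s^2=o(n)$ is familiar from two-stage least squares with $s$ known instruments [10]. The logarithms, which represent the cost of not knowing the instruments, are less clear. Ma, Navjeevan and Salahub [12] recently obtained the efficient limit for LASSO with $s^2=o(n)$, under a stronger condition on sparse eigenvalues. One might therefore expect a better proof, tuning rule or penalty to remove the logarithms under the conditions of [5].

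Our main result is that no symmetric convex penalty can do so when $n^{2/3}\le p<n$ and $s\le p^{1-\delta}$. If (3) fails, we construct one design satisfying the conditions of [5] on which every such first stage either misses the optimal instrument or biases $\hat\alpha$ by at least a constant times $|\rho|s\log p/n$. The bound holds simultaneously over all these penalties. It therefore covers cross-validation and every other rule based on the first-stage data.

The second result shows that the class does reach the boundary (3), and that it needs no restricted eigenvalue condition to get there. An $\ell_q$ penalty with $q=1+1/\log p$ is oracle-efficient on every design, provided the first-stage coefficients satisfy $\|\beta_0\|_1^4\log^2p=o(n)$. The third result shows that the choice $q>1$ matters. Without restricted eigenvalues, all four LASSO-based estimators of [5] can fail at $s=2$, whichever penalty level is chosen from the first-stage data.

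Lower bounds for penalized regression have mostly concerned estimation or prediction error. Bellec [2] identifies a noise barrier and a large-signal bias for convex estimators. Our construction can be read as using the design to turn the second into the first. Celentano and Montanari [8] bound the estimation error of convex penalties under proportional asymptotics, and Zhang, Wainwright and Jordan [14] bound the prediction error of separable penalties on ill-conditioned designs. IV bias depends on a different quantity, the inner product of the fit with the noise. For LASSO its mean is the degrees of freedom, which Bellec and Zhang [3] bound above by order $s\log p$ under restricted eigenvalues alone. We prove a lower bound of that order for the whole class.

## 2. A Lower Bound for the IV Estimator with a Generic Symmetric Convex First Stage

### 2.1. Conditions on the Model and on the First Stage

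Let $M=\mathbb E_n[f_if_i']$. Let $\phi_{\min}(m)$ and $\phi_{\max}(m)$ be the extreme values of $b'Mb$ over unit vectors with at most $m$ nonzero entries. The following three conditions are those of [5]; the second originates in [7].

**Condition AS.** *$D_i=f_i'\beta_0+R_i$, where $\beta_0$ has a support $T$ of size $s=o(n)$ and $\mathbb E_n[R_i^2]\lesssim s/n$.*

**Condition RE.** *For each fixed $C$, the minimum of $b'Mb$ over unit vectors with $\|b_{T^c}\|_1\le C\|b_T\|_1$ is bounded away from zero.*

**Condition SE.** *For each fixed $C$, $\phi_{\min}(Cs)$ is bounded away from zero and $\phi_{\max}(Cs)$ is bounded above. The bounds may depend on $C$.*

We next define the class of first stages. Write $\hat Q(\beta)=\mathbb E_n[(y_{2i}-f_i'\beta)^2]$.

**Condition C.** *The fit $\hat D$ is either $F\tilde\beta$ or the least squares fit of $y_2$ on the instruments in the support of $\tilde\beta$, where*
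$$
\tilde\beta\in\arg\min_\beta\ \Psi(\hat Q(\beta))+\mathrm{pen}(\beta). \tag{4}
$$
*Here $\Psi$ is strictly increasing. The function $\mathrm{pen}:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is convex, finite somewhere, and invariant to permutations and sign changes of the coordinates. Both may depend arbitrarily on $F$, $y_2$ and random numbers independent of the errors, with $\hat D$ a measurable function of these.*

Condition C includes LASSO, Post-LASSO, $\sqrt{\text{LASSO}}$ and Post-$\sqrt{\text{LASSO}}$. It also includes ridge, the elastic net, SLOPE, all $\ell_q$ penalties with $q\ge1$, and their constrained versions.

### 2.2. The Lower Bound

**Theorem 1 (Necessity of the Growth Condition).** *Fix $\delta\in(0,1)$ and $c_0>0$, let $\sigma_\epsilon=\sigma_v=1$, and suppose*
$$
n^{2/3}\le p<n,\qquad c_0\sqrt n/\log p\le s\le p^{1-\delta}.
$$
*There are designs $F$ and $s$-sparse vectors $\beta_0$, with $D=F\beta_0$ and $Q_n=1$, such that for large $n$*
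$$
\phi_{\min}(p)\ge1/2,\qquad \phi_{\max}(m)\le2+Cm/s\quad\text{for all }m.
$$
*In particular, Conditions AS, RE and SE hold. On these designs, every first stage satisfying Condition C has the following properties.*

*(i) If $D'\hat D/(\|D\|\|\hat D\|)\to_P1$, then*
$$
\sqrt n(\hat\alpha-\alpha)=Z_n+\rho B_n+o_P(1),\qquad Z_n\sim N(0,1),\qquad \mathrm P\Big(B_n\ge c\,\frac{s\log p}{\sqrt n}\Big)\to1.
$$

*(ii) If $\hat\alpha$ is oracle-efficient at $\rho=0$, then it is not oracle-efficient at any $\rho\ne0$.*

*The positive constants $c$ and $C$ depend only on $\delta$ and $c_0$.*

In the design, the $s$ relevant instruments are orthogonal and have equal coefficients. Each irrelevant instrument loads weakly on one common factor that is correlated with $D$, and the loadings are spread out like a normal sample. All off-diagonal entries of $M$ are $O(1/s)$.

Shrinking the relevant coefficients leaves part of $D$ in the residual. Through the factor, this raises the scores of the irrelevant instruments with the largest loadings. A symmetric convex penalty must rank coefficients as it ranks scores, so it has to give these instruments weight. Heavier shrinkage makes each unit of weight less correlated with the noise, but increases the total weight in the same proportion. The fitted noise thus stays at least of order $s\log p$.

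The theorem is consistent with [12], which requires $\phi_{\max}(Cs)$ to be below a specified small multiple of $C$ for some $C$. Condition SE lets $\phi_{\max}(Cs)$ grow in proportion to $C$, and our design uses that freedom.

The theorem concerns a class of methods, and other estimators can do better. For example, LIML with all the instruments is efficient when $p=o(n)$ [1]. The theorem does not cover sample splitting, bias-corrected second stages, nonconvex penalties, unequal penalty loadings as in [4], or tuning that uses $y_1$. We also prove no lower bound for $p\ge n$.

## 3. A Convex First Stage That Attains the Bound without Restricted Eigenvalues

For $p\ge3$, define the bridge fit $\hat D=F\hat\beta_B$ by
$$
\hat\beta_B\in\arg\min_\beta\ \hat Q(\beta)+2n^{-1/4}\sqrt{\log p}\;\|\beta\|_q,\qquad q=1+1/\log p. \tag{5}
$$
It satisfies Condition C, and its penalty level involves no unknown quantity. This exponent was used by Koltchinskii [11] to obtain oracle inequalities. The norm $\|\cdot\|_q$ is within a factor $e$ of $\|\cdot\|_1$, but its unit ball is curved, which makes the fit stable. Stability has been used as a substitute for sample splitting by Chen, Syrgkanis and Austern [9].

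**Theorem 2 (Efficiency on Arbitrary Designs).** *In model (1), let $p\ge3$ be arbitrary and let $F$ be any normalized design. Suppose $D_i=f_i'\beta_0+R_i$, where*
$$
\mathbb E_n[R_i^2]\to0,\qquad\|\beta_0\|_1^4\log^2p=o(n).
$$
*Then the IV estimator based on (5) is oracle-efficient.*

Under Condition AS, $\|\beta_0\|_1^2\lesssim s$ as soon as the Gram matrix of the $s$ relevant instruments has eigenvalues bounded away from zero. Then (3) suffices, whatever the other instruments are. The price is that $\hat\beta_B$ is not sparse. Together, the two theorems locate the boundary for the class.

**Corollary 1 (The Exact Growth Condition).** *Fix $\delta\in(0,1)$ and sequences with $n^{2/3}\le p<n$ and $1\le s\le p^{1-\delta}$. There is a first stage satisfying Condition C that is oracle-efficient in all models (1) obeying Conditions AS, RE and SE if and only if $s^2\log^2p=o(n)$.*

## 4. LASSO-Based IV Estimators without Restricted Eigenvalues

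We now show that Theorem 2 has no counterpart for $q=1$. Let $e_1,\dots,e_p$ be orthonormal in $\mathbb R^n$, put $u=(e_1+e_2)/\sqrt2$, and define the columns of $F$ and the optimal instrument by
$$
F_1=\sqrt n\,e_1,\quad F_2=\sqrt n\,e_2,\quad F_j=\sqrt n\big(\tfrac45u+\tfrac35e_j\big)\ \ (j\ge3),\qquad D=\sqrt n\,u. \tag{6}
$$
Two instruments are relevant, and the others are noisy proxies for the optimal instrument. With a single proxy, this is the type of design that Zhao and Yu [15] used to show that LASSO can select the wrong model.

**Theorem 3 (Failure of LASSO with Two Relevant Instruments).** *Let $n^{2/3}\le p<n$, $\sigma_\epsilon=\sigma_v=1$ and $\rho\ne0$. Design (6) satisfies Conditions AS and SE with $s=2$, and violates Condition RE. Let $\hat D$ be the LASSO, Post-LASSO, $\sqrt{\text{LASSO}}$ or Post-$\sqrt{\text{LASSO}}$ fit, at any positive penalty level chosen as in Condition C, and suppose $\mathrm P(\hat D\ne0)\to1$. Then, for an absolute constant $c>0$ and every $x\in(0,1/2)$,*
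$$
\limsup_n\ \mathrm P\Big(\sqrt n\,|\hat\alpha-\alpha|\le x\,c\,|\rho|\sqrt{\log p}\Big)\le x.
$$

None of these estimators is $\sqrt n$-consistent. The bridge estimator is oracle-efficient on the same design, since $\|\beta_0\|_1=\sqrt2$. The example also shows that Condition SE, with bounds that depend on $C$, does not imply Condition RE, contrary to a remark in Section 4.1 of [5]. The LASSO-based theorems of [5] assume both conditions, so the example does not contradict them.

## Appendix A. Notation

We write $\mathbb E_n$ for the sample average, $\|\cdot\|$ for the Euclidean norm, and $L=\log p$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may change between lines. They never depend on $n$, the penalty or the coefficient vector. Inequalities are asserted for large $n$, and "wp $\to1$" means with probability tending to one.

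In the proofs, $y$ is the vector of the $y_{2i}$. We rescale by $X=F/\sqrt n$ and $\theta=\sqrt n\beta$, so that the columns $X_j$ are unit vectors. The score at $\theta$ is $z=X'(y-X\theta)$. We have
$$
\hat\alpha-\alpha=\epsilon'\hat D/y'\hat D,\qquad \epsilon=\rho(\sigma_\epsilon/\sigma_v)v+\sigma_\epsilon\sqrt{1-\rho^2}\,\zeta, \tag{A.1}
$$
where $\zeta\sim N(0,I_n)$ is independent of $(v,\hat D)$.

## Appendix B. Two Lemmas

Call $\theta$ *ordered* if, for all $i$ and $j$,
$$
z_j\theta_j\ge0,\qquad |\theta_j|>|\theta_i|\ \Rightarrow\ |z_j|\ge|z_i|.
$$

**Lemma 1.** *If $\tilde\beta$ solves (4), then $\theta=\sqrt n\tilde\beta$ is ordered.*

*Proof.* Let $\pi$ be a signed permutation. On the segment from $\tilde\beta$ to $\pi\tilde\beta$ the penalty is at most $\mathrm{pen}(\tilde\beta)$, so $\hat Q$ is at least $\hat Q(\tilde\beta)$. Differentiating at $\tilde\beta$ gives $z'\pi\theta\le z'\theta$. A single sign change yields $z_j\theta_j\ge0$. A transposition with suitable signs then yields $(|z_j|-|z_i|)(|\theta_j|-|\theta_i|)\ge0$. ∎

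For the second lemma, let $n^{2/3}\le p<n$ and let $J$ be an index set of size $N\in[p/2,p]$. Let $G_j=(\xi_j,w_j)'$, $j\in J$, be independent copies of $G=(\xi,w)'\sim N(0,I_2)$. Put
$$
h(t)=N\varphi(t),\qquad k(t)=N\bar\Phi(t)\asymp h(t)/(1+t)\quad(t\ge0),\qquad\iota=n^{-1/3}.
$$
For a unit vector $\nu\in\mathbb R^2$, call $I\subset J$ a *$(\nu,t)$-set* if
$$
\{j:\nu'G_j>t+\iota\}\subset I\subset\{j:\nu'G_j>t-\iota\}.
$$

**Lemma 2.** *Fix $C_0$. Wp $\to1$, $\max_j\|G_j\|\le2\sqrt L$ and the following hold for all unit $\nu$ with $\sigma:=1/|\nu_1|\le C_0n^{1/4}$, all $t\in[0,3\sqrt L]$ and all $(\nu,t)$-sets $I$:*

*(a) $\big||I|-k(t)\big|\le k(t)/2+CL$;*

*(b) $\sum_I\|G_j\|\le Ch(t)+CL^{3/2}$;*

*(c) for some $t_*>0$ that does not depend on $t$, $I$ or the sign of $\nu$,*
$$
\mathrm{sign}(\nu_1)\sum_I\xi_j\ge \frac{h(t)}{2\sigma}-C\sigma t_*e^{-t_*(t-t_*)/2}1\{t\ge t_*\}-CL^{3/2};
$$

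*(d) $\sum_I(b'G_j)^2\ge ck(t)-CL$ for every unit vector $b$;*

*(e) if $\sigma\ge\sqrt L$, then $|\sum_I\xi_jw_j|\le CL\{k(t)/\sigma+\sqrt{k(t)}+L\}$.*

*Proof.* Step 1. The bound on the maximum follows from $\mathrm P(\|G\|>2\sqrt L)=p^{-2}$. Let $g$ be one of the functions $1$, $\|G\|$, $\xi$, $\xi w$ or $\min\{1,(b'G)^2\}$. Let $\bar g\ge1$ be the maximum of $|g|$ on the disc of radius $2\sqrt L$, and let $H=\{\nu'G>t\}$. We claim that wp $\to1$, uniformly,
$$
\Big|\sum_Ig(G_j)-N\,\mathrm E[g1_H]\Big|\lesssim\sqrt{LN\,\mathrm E[g^21_H]}+\bar g\,\{\iota h(t)+L\}. \tag{B.1}
$$

Truncate $g$ to the disc, which changes $N\,\mathrm E[g1_H]$ by $o(1)$. Take a grid of mesh $n^{-2}$ for $(\nu,t,b)$. It has polynomially many points and $L\asymp\log n$. Bernstein's inequality and a union bound therefore give (B.1) at all grid points for $I=\{j:\nu'G_j>t\}$. They also show that each grid strip $\{|\nu'G-t|\le2\iota\}$ contains at most $C\{\iota h(t)+L\}$ of the $G_j$.

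An arbitrary $(\nu,t)$-set differs from the nearest grid half-plane only inside that strip. Moving to the grid point changes $N\,\mathrm E[g1_H]$, $N\,\mathrm E[g^21_H]$ and $h(t)$ by $o(1)$. Changing $b$ alters the sum by $o(1)$. This proves (B.1).

Step 2. Write $h=h(t)$ and $k=k(t)$, and note that $\iota L=o(1/\sigma)$. Part (a) is (B.1) with $g=1$. Part (b) follows from $N\,\mathrm E[\|G\|1_H]\lesssim h$ and $N\,\mathrm E[\|G\|^21_H]=2k+th\lesssim\sqrt L\,h$.

For (d), condition on $H$. With probability bounded below, the components of $G$ along $\nu$ and orthogonal to $\nu$ both exceed one in absolute value and contribute to $b'G$ with the same sign. Then $|b'G|\ge1$. Hence $N\,\mathrm E[\min\{1,(b'G)^2\}1_H]\gtrsim k$, and (B.1) gives (d).

For (e), we have $N|\mathrm E[\xi w1_H]|=|\nu_1\nu_2|th\lesssim Lk/\sigma$. Since $t\lesssim\sigma$, we also have $\mathrm E[\xi^4\mid H]\lesssim1$ and $\mathrm E[w^4\mid H]\lesssim L^2$. Thus $N\,\mathrm E[\xi^2w^21_H]\lesssim Lk$, and (B.1) gives (e).

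Step 3. For (c), use $N\,\mathrm E[\xi1_H]=\nu_1h$ and $N\,\mathrm E[\xi^21_H]=k+\nu_1^2th$. Then (B.1) gives
$$
\mathrm{sign}(\nu_1)\sum_I\xi_j\ge\frac{3h}{4\sigma}-C_1\sqrt{\frac{Lh}{1+t}}-CL^{3/2}.
$$
Define $t_*>1$ by $(1+t_*)h(t_*)=16C_1^2L\sigma^2$. Since $1\le\sigma^2\lesssim p^{3/4}$, we have $t_*\asymp\sqrt L$. For $t\le t_*$ we have $(1+t)h\ge16C_1^2L\sigma^2$, so the square-root term is at most $h/(4\sigma)$. For $t\ge t_*$ we have $h\le h(t_*)e^{-t_*(t-t_*)}$, so that term is at most $C\sigma t_*e^{-t_*(t-t_*)/2}$. ∎

## Appendix C. Proof of Theorem 1

**Step 0 (the design).** Let $e_0,\dots,e_p$ be orthonormal in $\mathbb R^n$. Set $T=\{1,\dots,s\}$, $J=\{s+1,\dots,p\}$, $u=s^{-1/2}\sum_Te_j$ and $D=\sqrt n\,u$. Let $K=6/\sqrt\delta$. Given numbers $w_j$, define
$$
X_j=e_j\ \ (j\in T),\qquad X_j=\eta_j\Big\{e_j+\frac{a_j}{\sqrt s}(u+e_0)\Big\}\ \ (j\in J),
$$
where $a_j=Kw_j/\sqrt L$ and $\eta_j=(1+2a_j^2/s)^{-1/2}$. The columns have unit norm, and $\beta_0$ equals $s^{-1/2}$ on $T$ and zero elsewhere.

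Let $\xi_j=e_j'v$, and draw the $w_j$ as independent standard normal variables, independent of $v$. Let $\mathcal E$ be the event that $\max_{0\le j\le p}|\xi_j|\le2\sqrt L$, that $\|y\|\le1.5\sqrt n$, and that the conclusions of Lemma 2 hold, with $C_0$ determined by (C.5) below. Then $\mathrm P(\mathcal E)\to1$. Fix a value of $w$ with $\mathrm P(\mathcal E\mid w)\ge\mathrm P(\mathcal E)$. The design is now nonrandom, with $|a_j|\le2K$ and $1-\eta_j\lesssim1/s$.

For any $\theta$, put $\mu=s^{-1}\sum_J\eta_ja_j\theta_j$. Then
$$
X\theta=\sum_T(\theta_j+\mu)e_j+\sqrt s\,\mu\,e_0+\sum_J\eta_j\theta_je_j. \tag{C.1}
$$
Since $(\theta_j+\mu)^2+\mu^2\ge\theta_j^2/2$, we get $\|X\theta\|^2\ge\|\theta\|^2/2$. If $\theta$ is $m$-sparse, then
$$
\|X\theta\|^2\le2\|\theta\|^2+3s\mu^2\le(2+12K^2m/s)\|\theta\|^2.
$$
This proves the eigenvalue bounds.

Steps 1–5 are deterministic. They hold on $\mathcal E$ for every ordered $\theta$. We use throughout that $\sqrt n\lesssim sL$ and that $A:=\sqrt{n/s}\ge n^{\delta/2}$.

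**Step 1 (the scores).** Let $\bar z$ and $\bar\theta$ denote averages over $T$, and put
$$
\omega=(u+e_0)'(y-X\theta)/\sqrt s=\bar z-\mu+\xi_0/\sqrt s. \tag{C.2}
$$
By (C.1),
$$
z_j+\theta_j=A-\mu+\xi_j\ \ (j\in T),\qquad z_j/\eta_j+\eta_j\theta_j=\xi_j+a_j\omega=\sigma\,\nu'G_j\ \ (j\in J), \tag{C.3}
$$
where $\sigma=(1+K^2\omega^2/L)^{1/2}$ and $\nu=(1,K\omega/\sqrt L)'/\sigma$.

The inequality $z'\theta\ge0$ is equivalent to $\|X\theta-y/2\|\le\|y\|/2$. It gives $\|X\theta\|\le1.5\sqrt n$ and, from the $e_0$ coordinate, $|\mu|\le0.8A$. Since $\theta$ is ordered, it follows that for $i,j\in T$,
$$
z_j,\theta_j\ge0,\qquad A/6\le z_j+\theta_j\le2A,\qquad\theta_j>\theta_i\Rightarrow\xi_j>\xi_i. \tag{C.4}
$$
Hence
$$
|\omega|\le3A,\qquad\sigma^2\lesssim A^2/L=n/(sL)\lesssim\sqrt n. \tag{C.5}
$$
So Lemma 2 applies to $\nu$ and to $-\nu$.

**Step 2 (level sets).** Let $\tau_0=\max_J|\theta_j|$. For $0\le\tau<\tau_0$, define
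$$
t(\tau)=\big(\tau+\max\{|z_j|:j\in J,\ |\theta_j|\le\tau\}\big)/\sigma,
$$
where the maximum of the empty set is zero.

Let $j\in J$. By (C.3), $\sigma|\nu'G_j|=|z_j|/\eta_j+\eta_j|\theta_j|$, and a nonzero $\theta_j$ has the sign of $\nu'G_j$. Since $\theta$ is ordered,
$$
|\theta_j|>\tau\Rightarrow|\nu'G_j|\ge\eta_jt(\tau),\qquad|\theta_j|\le\tau\Rightarrow|\nu'G_j|\le t(\tau)/\eta_j.
$$
The first implication gives $t(\tau)\le3\sqrt L$, and hence $\tau_0\le3\sigma\sqrt L$. As $\sqrt L/s=o(\iota)$, the set $I_\pm(\tau)=\{j\in J:\pm\theta_j>\tau\}$ is a $(\pm\nu,t(\tau))$-set.

Moreover, $t(\tau')-t(\tau)\ge(\tau'-\tau)/\sigma$ for $\tau'>\tau$. So for every nonincreasing $\chi\ge0$ on $[t_1,\infty)$,
$$
\int_0^{\tau_0}\chi(t(\tau))\,1\{t(\tau)\ge t_1\}\,d\tau\le\sigma\int_{t_1}^\infty\chi(t)\,dt. \tag{C.6}
$$

Define
$$
\Gamma=\sum_J\|G_j\||\theta_j|,\qquad\Lambda=\int_0^{\tau_0}h(t(\tau))\,d\tau.
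$$
Integrating Lemma 2(b) over the level sets, and applying (C.6) to $h$ when $\tau_0>0$, gives
$$
\Gamma\lesssim\Lambda+\sigma L^2,\qquad\Lambda\le\sigma k(t(0)). \tag{C.7}
$$
Likewise, Lemma 2(c) and (C.6) give
$$
\sum_J\xi_j\theta_j=\int_0^{\tau_0}\Big(\sum_{I_+(\tau)}\xi_j-\sum_{I_-(\tau)}\xi_j\Big)d\tau\ge\Lambda/\sigma-C\sigma^2-C\sigma L^2.
$$
Inserting the factors $\eta_j$ costs at most $C\Gamma/s$. Since $\sigma=o(s)$,
$$
\sum_J\eta_j\xi_j\theta_j\ge\Lambda/(2\sigma)-C\sigma^2-C\sigma L^2. \tag{C.8}
$$

**Step 3 (irrelevant instruments receive weight).** Let $J_1=\{j\in J:\nu'G_j>\sqrt{\delta L}\}$. By Lemma 2(a), $|J_1|\ge p^{1-\delta/2-o(1)}\ge sL$. Let $\vartheta=\min_{J_1}|\theta_j|$. We claim that
$$
\#\{j\in T:\theta_j>\vartheta\}\ge s/2\quad\Longrightarrow\quad\sigma\sqrt L\lesssim|\mu|+\vartheta\ \ \text{and}\ \ \Lambda\gtrsim\sigma sL. \tag{C.9}
$$

Let $i\in J_1$ attain the minimum. By (C.3), $|z_i|\ge\frac23\sigma\sqrt{\delta L}-\vartheta$. At least half of the scores on $T$ are at least $|z_i|$, and all are nonnegative. Thus
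$$
\bar z\ge\tfrac13\sigma\sqrt{\delta L}-\vartheta/2.
$$
On the other hand, $|\omega|\le\sigma\sqrt L/K=\frac16\sigma\sqrt{\delta L}$. So (C.2) gives $|\mu|+\vartheta\ge\frac17\sigma\sqrt{\delta L}$.

The definitions of $\mu$ and $J_1$ give $\Gamma\ge s\sqrt L|\mu|/K$ and $\Gamma\ge s\sqrt{\delta L}\,\vartheta$. Hence $\Gamma\gtrsim\sigma sL$. Since $L=o(s)$, (C.7) completes the proof of (C.9).

**Step 4 (the penalized fit).** Let $M_u=I_n-uu'$. Call a nonzero vector $\hat D$ *$\Delta$-aligned* if $\|M_u\hat D\|\le\Delta\,u'\hat D$. In this step and the next we show that there is a constant $\Delta_0>0$ such that, for $\Delta\le\Delta_0$, every $\Delta$-aligned fit satisfies
$$
v'M_u\hat D\ge c\,sL-2\Delta\sqrt n\,|\xi_0|-(v'u)^2. \tag{C.10}
$$

First let $\hat D=X\theta$. Put $\psi=\bar\theta+\mu=u'\hat D/\sqrt s\in(0,1.5A]$. By (C.1), alignment means
$$
\sum_T(\theta_j-\bar\theta)^2+s\mu^2+\sum_J\eta_j^2\theta_j^2\le\Delta^2s\psi^2.
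$$
Hence $|\mu|\le\Delta\psi$ and $\vartheta\le\Delta\psi$. Also, at least three quarters of the $j\in T$ have $\theta_j\ge(1-3\Delta)\psi$. For $\Delta<1/4$, (C.9) therefore applies and gives
$$
\Lambda/\sigma\gtrsim sL,\qquad\sigma^2\lesssim\Delta^2n/(sL)\lesssim\Delta^2sL.
$$
By (C.5), $\sigma L^2=o(sL)$. For small $\Delta_0$, (C.8) then yields $\sum_J\eta_j\xi_j\theta_j\gtrsim sL$. Now
$$
v'M_uX\theta=\sum_T\xi_j(\theta_j-\bar\theta)+\sqrt s\,\mu\,\xi_0+\sum_J\eta_j\xi_j\theta_j.
$$
The first sum is nonnegative by (C.4) and Chebyshev's sum inequality. Since $\sqrt s|\mu|\le1.5\Delta\sqrt n$, this proves (C.10).

**Step 5 (the refit).** Let $T'$ and $I$ be the parts of the support of $\theta$ in $T$ and $J$. Let $P$ be the projection on the span of the corresponding columns, and let $\hat D=Py$ be $\Delta$-aligned. Then $\|u-Pu\|\le\Delta$. The eigenvalue bound gives $\|u-Pu\|^2\ge|T\setminus T'|/(2s)$, so $|T'|\ge s/2$.

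If $\vartheta=0$, then (C.9) applies, and (C.7) gives $k:=k(t(0))\gtrsim sL$. If $\vartheta>0$, then $I\supset J_1$, and Lemma 2(a) for $I_\pm(0)$ gives the same bound. In both cases $|I|\asymp k$.

The range of $P$ contains every vector $\sum_Ic_je_j$ with $\sum_Ic_ja_j=0$. Lemma 2(d) therefore gives
$$
\|Pv\|^2\ge\min_\gamma\sum_I(\xi_j-\gamma w_j)^2\gtrsim sL.
$$
Also,
$$
v'M_uPy=\|Pv\|^2-(v'u)(u'Pv)+\sqrt n\,v'M_uPu\ge\tfrac12\|Pv\|^2-(v'u)^2+\sqrt n\,v'M_uPu. \tag{C.11}
$$
If $T'=T$, then $Pu=u$, the last term vanishes, and (C.10) follows.

Otherwise, by (C.4), some $j\in T$ has $\theta_j=0$ and $z_j\ge A/6$. Every $i\in I$ then has $|\xi_i+a_i\omega|\ge|z_i|\ge A/6$. By (C.3) and (C.5),
$$
\sigma\ge A/(12\sqrt L)\ge\sqrt L,\qquad|a_i|\ge1/20\quad(i\in I).
$$
The residual $u-Pu$ is orthogonal to $e_j$ for $j\in T'$, and to the vectors $\sum_Ic_je_j$ above. Together with (C.1), this gives
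$$
Pu=s^{-1/2}\sum_{T'}e_j+\mu_0\sum_{T\setminus T'}e_j+\sqrt s\,\mu_0e_0+\frac{s\mu_0}{\sum_Ia_j^2}\sum_Ia_je_j
$$
for some $\mu_0$. The $e_0$ coordinate shows that $\sqrt s|\mu_0|\le\Delta$.

By (C.4), the set $T'$ carries the largest values of $\xi_j$ on $T$. Since $\mu_0<s^{-1/2}$, the coordinates in $T$ contribute a nonnegative amount to $v'M_uPu$. The $e_0$ coordinate contributes at least $-\Delta|\xi_0|$. By Lemma 2(e), the contribution of $I$ is at most
$$
C\,\frac{\Delta\sqrt s}{k}\,\sqrt L\,\big(k/\sigma+\sqrt k\big)\lesssim\Delta\,(sL/\sqrt n+1)\lesssim\Delta\,sL/\sqrt n
$$
in absolute value. For small $\Delta_0$, (C.11) now gives (C.10).

**Step 6 (part (i)).** By Lemma 1, (C.10) applies to every aligned fit in Condition C. All fits in Condition C satisfy $\|\hat D\|^2\le y'\hat D$, and so $\|\hat D\|\le\|y\|$. When $\hat D\ne0$, put
$$
d=\hat D/\|\hat D\|,\qquad V=y'd/\sqrt n>0,\qquad W=v'd.
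$$
Suppose $u'd\to_P1$. Then $V\to_P1$, and for some $\Delta_n\to0$ the fit is $\Delta_n$-aligned wp $\to1$. Since $\xi_0$ and $v'u$ are standard normal, (C.10) gives
$$
v'M_ud\ge c\,sL/\sqrt n\quad\text{wp}\to1. \tag{C.12}
$$
By independence, $\zeta'M_ud=o_P(1)$. Part (i) follows from (A.1), with $Z_n=\epsilon'u$ and $B_n=v'M_ud/V$.

**Step 7 (part (ii)).** By (A.1),
$$
\sqrt n(\hat\alpha-\alpha)=\big(\rho W+\sqrt{1-\rho^2}\,\zeta'd\big)/V.
$$
Here $\zeta'd$ is standard normal and independent of $(V,W)$, and the law of $(v,d)$ does not depend on $\rho$.

Efficiency at $\rho=0$ gives $\mathrm E\exp\{-x^2/(2V^2)\}\to e^{-x^2/2}$ for all $x$. By the continuity theorem for Laplace transforms, $V\to_P1$. Suppose efficiency also holds at some $\rho\ne0$. Then the numerator tends to $N(0,1)$, and dividing characteristic functions gives $W\to_dN(0,1)$.

It follows that $u'd=V-W/\sqrt n\to_P1$. By (C.12), $W\ge v'u+cc_0/2$ wp $\to1$. Since $v'u\sim N(0,1)$, this contradicts $W\to_dN(0,1)$. ∎

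## Appendix D. Proofs of Theorem 2 and Corollary 1

**Step 0.** We use two identities, from Stein [13] and Bellec and Zhang [3]. If $v\sim N(0,\sigma_v^2I_n)$ and $g:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then
$$
\mathrm E[v'g(v)]=\sigma_v^2\,\mathrm E[\mathrm{div}\,g],\qquad
\mathrm E\big(v'g(v)-\sigma_v^2\,\mathrm{div}\,g\big)^2=\sigma_v^2\,\mathrm E\|g\|^2+\sigma_v^4\,\mathrm E\,\mathrm{tr}\{(\nabla g)^2\}. \tag{D.1}
$$

After rescaling, $\hat\theta$ minimizes $\frac12\|y-X\theta\|^2+\lambda\|\theta\|_q$ with $\lambda=n^{1/4}\sqrt L$. The conjugate exponent of $q$ is $m=L+1>2$. By duality, the residual $r=y-\hat D$ is the projection of $y$ on the convex set $\mathcal K=\{r:\|X'r\|_m\le\lambda\}$. In particular, $\hat D$ is Lipschitz in $y$. Write $\mathrm{df}=\mathrm{div}\,\hat D$.

**Step 1.** We show that, almost everywhere,
$$
0\preceq\nabla\hat D\preceq I_n,\qquad\mathrm{df}\le1+e^2L\|\hat\theta\|_q/\lambda=1+e^2\lambda\|\hat\theta\|_q/\sqrt n. \tag{D.2}
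$$
The fit is zero in the interior of $\mathcal K$, and the boundary is a null set. So let $y\notin\mathcal K$. Then $z=X'r$ satisfies $\|z\|_m=\lambda$ and $z'\hat\theta=\lambda\|\hat\theta\|_q$. Equality in Hölder's inequality gives
$$
\hat\theta_j=t\,\mathrm{sign}(z_j)|z_j|^{m-1},\qquad t=\|\hat\theta\|_q/\lambda^{m-1}.
$$
The function $\Omega(r)=\|X'r\|_m^m/m$ is convex and twice continuously differentiable, and
$$
y=r+t\nabla\Omega(r),\qquad\Omega(r)=\lambda^m/m.
$$

Here $\nabla\Omega(r)\ne0$, because $r'\nabla\Omega(r)=\lambda^m$. Let the columns of $U$ be an orthonormal basis of its orthogonal complement, and let $B=t\nabla^2\Omega(r)\succeq0$. The implicit function theorem gives
$$
\nabla\hat D=I_n-U(I_{n-1}+U'BU)^{-1}U'.
$$
This proves the first part of (D.2) and shows that $\mathrm{df}\le1+\mathrm{tr}\,B$. Since the columns of $X$ are unit vectors,
$$
\mathrm{tr}\,B=tL\sum_j|z_j|^{m-2}\le tL\,p^{2/m}\lambda^{m-2}\le e^2L\|\hat\theta\|_q/\lambda.
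$$

**Step 2.** Compare the objective at $\hat\theta$ and at $\sqrt n\beta_0$, take expectations, and use (D.1). This gives
$$
\tfrac12\mathrm E\|\hat D-D\|^2+\lambda\,\mathrm E\|\hat\theta\|_q\le\tfrac12\|R\|^2+\lambda\sqrt n\,\|\beta_0\|_1+\sigma_v^2\,\mathrm E[\mathrm{df}].
$$
All terms are finite, because $\lambda\|\hat\theta\|_q\le\|y\|^2/2$. The first two terms on the right are $o(n)$ by assumption. By (D.2), the last is at most $\sigma_v^2+\frac12\lambda\,\mathrm E\|\hat\theta\|_q$. Therefore
$$
\mathrm E\|\hat D-D\|^2=o(n),\qquad\lambda\,\mathrm E\|\hat\theta\|_q=o(n),\qquad\mathrm E[\mathrm{df}]=o(\sqrt n),
$$
where the last bound uses (D.2) again.

**Step 3.** Apply the second identity in (D.1) to $g=\hat D-D$. As $\mathrm{tr}\{(\nabla\hat D)^2\}\le\mathrm{df}$, we obtain $v'(\hat D-D)=o_P(\sqrt n)$. By independence, $\zeta'(\hat D-D)=o_P(\sqrt n)$ as well. Hence
$$
\epsilon'\hat D=\epsilon'D+o_P(\sqrt n),\qquad y'\hat D/n=Q_n+o_P(1).
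$$
Since $\epsilon'D\sim N(0,n\sigma_\epsilon^2Q_n)$, Theorem 2 follows.

**Step 4.** Under Conditions AS and SE,
$$
\|\beta_0\|_1^2\le s\,\mathbb E_n[(f_i'\beta_0)^2]/\phi_{\min}(s)\lesssim s.
$$
So Theorem 2 gives sufficiency in Corollary 1. If (3) fails, then $s\log p\ge c_0\sqrt n$ along a subsequence, for some $c_0>0$. Use the design of Theorem 1 along that subsequence and an orthogonal design elsewhere. Theorem 1(ii) then gives necessity. ∎

## Appendix E. Proof of Theorem 3

**Step 0.** Put $\ell=4/5$, $\eta=3/5$, $J=\{3,\dots,p\}$ and $N=p-2$. The columns of $X$ are linearly independent. Up to permutation, $M$ has at most three principal submatrices of each order, and they do not depend on $n$. So Condition SE holds.

Let $b_1=b_2=1$ and $b_j=-\sqrt2/(\ell N)$ on $J$. Then $\|b_J\|_1<\|b_T\|_1$ and $\|Xb\|^2=O(1/N)$. So Condition RE fails.

Since $p<n$, the $\sqrt{\text{LASSO}}$ residual is nonzero almost surely. Its first-order conditions are then those of LASSO at some positive level. It therefore suffices to study the minimizer $\theta$ of $\frac12\|y-X\theta\|^2+\lambda\|\theta\|_1$ and its refit $Py$. We show that wp $\to1$, for all $\lambda>0$ with $\theta\ne0$, both fits satisfy
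$$
v'\hat D/y'\hat D\ge c\sqrt{L/n}. \tag{E.1}
$$

This implies the theorem. Given $(v,\hat D)$, the error $\hat\alpha-\alpha$ is normal with mean $\rho\,v'\hat D/y'\hat D$. Any normal variable $Y$ with nonzero mean satisfies, for $x<1/2$,
$$
\mathrm P(|Y|\le x|\mathrm EY|)\le\sup_{t>0}2xt\varphi(t/2)\le x.
$$

**Step 1.** Let $\xi_j=e_j'v$, and let $\bar\xi$ be their average over $J$. Put $t_0=\sqrt L/3$, and define $t_1$ by $N\bar\Phi(t_1)=2\sqrt n$. The following hold wp $\to1$:

- $\|y\|\le2\sqrt n$, $\max_j|\xi_j|\le2\sqrt L$ and $|\xi_1|+|\xi_2|+\sqrt N|\bar\xi|\le L^{1/4}$.
- Each of the four intervals $\pm(t_0,t_0+1)$ and $\pm(t_0+2,\infty)$ contains at least $n^{0.6}$ of the $\xi_j$, $j\in J$. Indeed, each expected count is $p^{17/18-o(1)}$.
- At least $\sqrt n$ of the $\xi_j$, $j\in J$, exceed $t_1$, while $\sum_J(\xi_j-t_1)_+\le\sqrt n/4$. Indeed, this sum has mean at most $2\sqrt n/t_1$, and $t_1\to\infty$.

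We work on this event. Since $0<y'\hat D\le4n$, the bound $v'\hat D\gtrsim\sqrt{nL}$ implies (E.1).

Put $r=u'(y-X\theta)$ and $t_\pm=(\lambda\mp\ell r)/\eta$. The first-order conditions give
$$
\eta\theta_j=\chi(\xi_j):=(\xi_j-t_+)_+-(-\xi_j-t_-)_+,\qquad j\in J.
$$
Let $I$ be the selected part of $J$, and let $\bar\xi_I$ be the average of the $\xi_j$ over $I$. The range of $P$ contains all contrasts of the $e_j$, $j\in I$. Thus
$$
v'Py\ge\sum_I(\xi_j-\bar\xi_I)^2+\sqrt n\,v'Pu. \tag{E.2}
$$

We also have $|v'Pu|\lesssim\sqrt L$. This is clear if both relevant instruments are selected, since then $Pu=u$. Otherwise $Pu$ has a common coordinate $\kappa$ on $I$. Its coordinate on an unselected $e_j$, $j\le2$, equals $\ell|I|\kappa/(\eta\sqrt2)$. Hence $|I||\kappa|\lesssim1$, and the bound follows.

**Step 2.** Suppose $t_+\le t_0$; the case $t_-\le t_0$ is symmetric. For the LASSO fit,
$$
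v'X\theta=\sum_{j\le2}\xi_j\,e_j'X\theta+\bar\xi\sum_J\eta\theta_j+\sum_J(\xi_j-\bar\xi)\{\chi(\xi_j)-\chi(\bar\xi)\}.
$$
The first two terms are $O(L^{1/4}\sqrt n)$, because $\|X\theta\|\le2\sqrt n$. Every term of the last sum is nonnegative, and those with $\xi_j>t_0+2$ are at least one. Hence $v'X\theta\gtrsim n^{0.6}$.

For the refit, $I$ contains two groups of at least $n^{0.6}$ indices whose values of $\xi_j$ differ by at least one. So (E.2) gives $v'Py\gtrsim n^{0.6}$. Both fits satisfy (E.1).

**Step 3.** Suppose instead that $t_+$ and $t_-$ both exceed $t_0$. Then $\lambda>\eta t_0$ and $|r|<\lambda/\ell$. It follows that $|z_1+z_2|/2=|r|/\sqrt2<0.89\lambda$.

For $j\le2$, the score $z_j$ is obtained by adding a common constant to $\xi_j$ and clipping to $[-\lambda,\lambda]$. Thus $|z_1-z_2|\le L^{1/4}=o(\lambda)$. Both scores lie strictly inside $(-\lambda,\lambda)$, so $\theta_1=\theta_2=0$.

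For the LASSO fit we now have
$$
v'X\theta\ge(\eta t_0-L^{1/4})\|\theta\|_1,\qquad y'X\theta\le2\sqrt n\,\|\theta\|_1,
$$
which gives (E.1).

For the refit, let $k_+$ and $k_-$ count the positive and negative coefficients. If $k_-\le k_+/20$, then $\bar\xi_I\ge2t_0/3$. In that case
$$
v'Pu=\frac{\ell(\ell\,v'u+\eta\bar\xi_I)}{\ell^2+\eta^2/|I|}\gtrsim\sqrt L,
$$
and (E.2) gives (E.1).

If $k_->k_+/20$, then some $\xi_j$ lies below $-t_-$, so $r\le\eta t_-/\ell\le2\sqrt L$. Hence $\ell\sum_J\theta_j=\sqrt n+v'u-r\ge\sqrt n/2$, and
$$
\sum_J(\xi_j-t_+)_+\ge\eta\sum_J\theta_j>\sqrt n/4.
$$
This forces $t_+<t_1$, so $k_+\ge\sqrt n$ and $k_-\ge\sqrt n/20$. The sum in (E.2) is then at least $t_0^2\min(k_+,k_-)\gtrsim L\sqrt n$. It dominates the second term, which is $O(\sqrt{nL})$, and (E.1) follows. ∎

## References

[1] P. A. Bekker. Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62, 1994.

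[2] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

[3] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 2021.

[4] A. Belloni, D. Chen, V. Chernozhukov and C. Hansen. Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80, 2012.

[5] A. Belloni, V. Chernozhukov and C. Hansen. LASSO methods for Gaussian instrumental variables models. arXiv:1012.1297, 2010.

[6] A. Belloni, V. Chernozhukov and C. Hansen. Inference for high-dimensional sparse econometric models. arXiv:1201.0220.

[7] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37, 2009.

[8] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* 50, 2022.

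[9] Q. Chen, V. Syrgkanis and M. Austern. Debiased machine learning without sample-splitting for stable estimators. *Advances in Neural Information Processing Systems* 35, 2022.

[10] S. G. Donald and W. K. Newey. Choosing the number of instruments. *Econometrica* 69, 2001.

[11] V. Koltchinskii. Sparsity in penalized empirical risk minimization. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45, 2009.

[12] Y. Ma, M. Navjeevan and B. Salahub. Choosing the dictionary and penalty for IV-LASSO. arXiv:2609.07033, 2026.

[13] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1981.

[14] Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* 11, 2017.

[15] P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research* 7, 2006.
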